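# A Short Proof of Long-Term Cooperation in Cross-Silo Federated Learning: A Cost-Sharing Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-silo federated learning (FL), organizations train a shared model again and again, and each is tempted to leave the training to the others. Zhang, Ma, and Chen modeled this situation as an infinitely repeated game. Their main theorem identifies the largest group of free riders that can be converted into equal contributors, bounds the amount these clients can contribute, and shows that patient clients sustain the conversion in a subgame perfect Nash equilibrium (SPNE). We give a short, self-contained proof of this theorem, including the existence and uniqueness results for the stage game. The proof rests on one identity: a client gains from an increase in the total training data exactly when its valuation-computation ratio exceeds its share of the increase times a common price. All thresholds in the cooperative strategy come from this one monotone price. The proof needs no derivatives, induction, best-response dynamics, or computation of optimal deviations. It also solves the implicit equation for the maximum cooperative level in closed form.

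## 1 Introduction

### 1.1 Background and Motivations

Federated learning lets several data owners train one model without pooling their data [1]. In its cross-silo form, the owners are institutions such as hospitals or banks [2]. Every institution receives the trained model but pays for its own computation. Some therefore prefer to be *free riders*, who contribute no data to the training.

Zhang, Ma, and Chen [3] showed that repeated interaction mitigates this problem. They determine the Nash equilibrium (NE) of a single FL process [3, Theorems 1 and 2] and then construct a cooperative strategy that minimizes the number of free riders [3, Theorems 3 and 4]. Finally, they enforce that strategy by the threat of returning to the NE [3, Theorem 5]. We call this cooperation result their *main theorem*, and we prove all five statements.

The original proof treats two kinds of stage equilibrium separately. For each, it introduces two families of thresholds and an implicit equation, studies a cost difference by calculus, and checks the classes of clients in turn. This suggests our first question.

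**Key Question 1:** *Is there one comparison from which all these thresholds and cases follow?*

The claim of minimality is a statement about competing strategies, which leads to a second question.

**Key Question 2:** *Among which strategies is the number of free riders minimal, and is there a direct reason?*

### 1.2 Contributions

We regard extra training data as a joint purchase and record only each client's share of it. Our contributions are as follows.

- *A Single Share Test:* Lemma 1 compares a client's costs at any two profiles with different positive totals. A deviating client has share $1$, each of $q$ converted free riders has share $1/q$, and a client that keeps its level has share $0$.
- *Stage Game:* Share $1$ gives the equilibrium conditions. Uniqueness follows by comparing two equilibria, which replaces the induction over best-response dynamics in [3, Appendix C].
- *Cooperative Strategy:* Shares $1/q$ and $0$ give both cooperation theorems at once. The auxiliary inequality and the two curve analyses in [3, Appendices E and F] reduce to the monotonicity of one function. Minimality follows by testing a single client, and the implicit equation becomes a quadratic.
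- *Enforcement:* We show that the discount threshold is well defined, sufficient, and necessary, without the class-by-class deviation calculations in [3, Appendix G].

### 1.3 Related Work

We discuss earlier work on cost sharing, voluntary contributions, and repeated games.

**Cost Sharing:** Comparing an agent's cost share with its willingness to pay for a public good goes back to Lindahl [4]. Selecting the largest group whose members all accept an equal share is familiar from Moulin's work on excludable public goods [5]. We borrow both ideas.

**Voluntary Contributions:** Bergstrom *et al.* [6] and Cornes and Hartley [7] analyze public good equilibria through the total contribution, and our stage game argument is an instance of their method. Varian [8] shows that, without capacity limits, the agent with the best benefit-cost ratio supplies all the effort. Karimireddy *et al.* [9] obtain a similar conclusion for FL. Huang *et al.* [10] establish a threshold structure and uniqueness for a related one-shot FL game with capacity limits.

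**Repeated Games:** Enforcing cooperation by permanent reversion to a stage equilibrium is due to Friedman [11], and our enforcement argument is his. Li *et al.* [12] also use an infinitely repeated game in cross-silo FL, in a mechanism based on quality and reputation.

In summary, the model and the theorem belong to [3], and the general principles are classical. What we add is the reduction of the whole construction to one price function. We know of no proof of the cooperation theorem other than that in [3].

Section 2 gives the model and the share test. Sections 3 and 4 treat the stage game and the repeated game. Section 5 presents a numerical example, and Section 6 concludes. The appendices contain all proofs and invoke no outside result.

## 2 System Model

### 2.1 Cost of Clients

We use the model of [3]. Each client $n\in\mathcal N=\{1,\dots,N\}$ trains on an amount $x_n\in[0,D]$ of its data, where $D>0$. For profiles $\boldsymbol x$ and $\boldsymbol y$, we write $X=\sum_n x_n$ and $Y=\sum_n y_n$ for the totals. The cost of client $n$ is

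$$F_n(\boldsymbol x)=\rho_n\left(\frac1{\sqrt{GX}}+\frac1G\right)+E_nx_n+C_n+p,\tag{1}$$

with $F_n=+\infty$ when $X=0$. Here $G>0$ is the number of training iterations, $\rho_n>0$ is the valuation for accuracy, and $E_n>0$ is the unit computation cost. The communication cost $C_n$ and the payment $p$ are constants.

We define the *valuation-computation ratio* $r_n$ and the quantity $h_n$ by

$$r_n=\frac{\rho_n}{E_n},\qquad h_n=\sqrt[3]{\frac{r_n^2}{4G}}.$$

Clients are numbered so that $r_1\le\dots\le r_N$, and we put $h_0=0$.

### 2.2 The Share Test

For $X,Y>0$, define the *price*

$$P(X,Y)=\sqrt G\left(X\sqrt Y+Y\sqrt X\right).$$

It is strictly increasing in each argument, and $P(h_n,h_n)=r_n$.

**Lemma 1 (Share Test).** *Let $\boldsymbol x$ and $\boldsymbol y$ have totals $0<X<Y$, and let $\theta_n=(y_n-x_n)/(Y-X)$ be client $n$'s share of the increase. Then $F_n(\boldsymbol y)-F_n(\boldsymbol x)$ has the same sign as*

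$$\theta_nP(X,Y)-r_n.$$

*Proof.* See Appendix A. ∎

The price is the amount of extra data needed per unit of accuracy gained between $X$ and $Y$. A client supplies the fraction $\theta_n$ of this amount and is willing to supply up to $r_n$.

## 3 Stage Game Analysis

### 3.1 Stage Game Modeling

**Game 1 (Stage Game).**

- *Players:* the clients in $\mathcal N$.
- *Strategies:* client $n$ picks a level $x_n\in[0,D]$.
- *Objectives:* client $n$ minimizes (1).

A profile is an NE if no client can lower its cost by changing only its own level.

### 3.2 Nash Equilibrium

We first apply the share test to a client acting alone.

**Lemma 2.** *A profile $\boldsymbol x$ is an NE if and only if, for every $n$,*

$$x_n>0\ \Rightarrow\ X\le h_n,\qquad x_n<D\ \Rightarrow\ X\ge h_n.\tag{2}$$

*Proof.* See Appendix A. ∎

Thus $h_n$ is the total that client $n$ tries to reach. The next theorem contains Theorems 1 and 2 of [3].

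**Theorem 1.** *Game 1 has an NE $\boldsymbol x^*$ of the following form.*

- *Case I: If some client $k$, called critical, satisfies $(N-k)D\le h_k\le(N-k+1)D$, then $x_n^*=0$ for $n<k$, $x_k^*=h_k-(N-k)D$, and $x_n^*=D$ for $n>k$.*
- *Case II: Otherwise, some $m\in\{0,\dots,N-1\}$ satisfies $h_m<(N-m)D<h_{m+1}$. Then $x_n^*=0$ for $n\le m$, and $x_n^*=D$ for $n>m$.*

*If $r_1<\dots<r_N$, the NE is unique.*

*Proof.* See Appendix B. ∎

The value $m=0$, which is omitted in [3], covers the case $h_1>ND$, where everyone contributes fully.

We record the two cases by the pair

$$(M,S)=\begin{cases}(k-1,\ h_k)&\text{in Case I},\\ (m,\ (N-m)D)&\text{in Case II}.\end{cases}\tag{3}$$

Here $S>0$ is the total of $\boldsymbol x^*$, and clients $1,\dots,M$ are its free riders. From now on we use only that $\boldsymbol x^*$ is an NE with total $S$ and that $x_n^*=0$ for $n\le M$. In particular, the ratios may have ties.

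As in [3], a critical client is not counted as a free rider. If $x_k^*=0$ and one prefers to count it, everything below also holds with $M=k$.

## 4 Repeated Game Analysis

### 4.1 Repeated Game Modeling

**Game 2 (Repeated Game).**

- *Players:* the clients in $\mathcal N$.
- *Strategies:* in slot $t=0,1,\dots$, client $n$ picks $x_n^t\in[0,D]$ as a function of the history.
- *Histories:* all profiles played before slot $t$.
- *Objectives:* client $n$ minimizes $\sum_{t\ge0}\delta_n^tF_n(\boldsymbol x^t)$, where $\delta_n\in[0,1)$.

An SPNE is a strategy profile from which no client can profitably deviate after any history.

### 4.2 Cooperative Participation Strategy

We first specify the profiles over which the number of free riders is minimized.

**Definition 1.** A profile $\boldsymbol y$ *converts* a client $n\le M$ if $y_n>0$. It is *equal-level* if all converted clients use the same level and $y_n\le x_n^*$ for $n>M$. It is *acceptable* if $F_n(\boldsymbol y)\le F_n(\boldsymbol x^*)$ for every $n$.

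In [3], converted clients are assumed to use a common level for fairness, and clients $n>M$ keep their NE levels. Definition 1 includes all such profiles. Section 5 shows that minimality fails if either equal-level condition is removed.

For $n\le M$ and $z\ge0$, let

$$q_n=M-n+1,\qquad \phi_n(z)=\frac{P(S,\,S+q_nz)}{q_n}.$$

This is the price per client when clients $n,\dots,M$ each add $z$. It is strictly increasing in $z$. We set

$$B_n=\phi_n(0)=\frac{2\sqrt{GS^3}}{q_n},\qquad O_n=\phi_n(D).$$

For $z>0$, identity (7) in Appendix A gives

$$\phi_n(z)=\frac{\sqrt G\,z}{S^{-1/2}-(S+q_nz)^{-1/2}}.$$

Substituting (3) shows that $B_n,O_n$ are exactly the thresholds of [3] in Case I, and are its thresholds $B_n',O_n'$ in Case II.

Let

$$l=\min\{n\le M:\ r_n>B_n\}.$$

When $l$ exists, the implicit equations of [3] both read $\phi_l(z)=r_l$. For $z\in(0,D]$, the *cooperative profile* $\boldsymbol y^z$ is

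$$y_n^z=\begin{cases}0,&n<l,\\ z,&l\le n\le M,\\ x_n^*,&n>M.\end{cases}$$

The next theorem contains Theorems 3 and 4 of [3].

**Theorem 2.**

*(i) If an acceptable equal-level profile converts a client $j$, then $l$ exists and $j\ge l$.*

*(ii) Suppose $l$ exists. The equation $\phi_l(z)=r_l$ has exactly one positive solution,*

$$\bar z=\frac{S}{q_l}\left[\left(\frac{\sqrt{1+8r_l/B_l}-1}{2}\right)^{2}-1\right].\tag{4}$$

*The profile $\boldsymbol y^z$ is acceptable if and only if*

$$z\le x_l^{th}:=\min\{\bar z,D\}=\begin{cases}\bar z,&B_l<r_l\le O_l,\\ D,&r_l>O_l.\end{cases}\tag{5}$$

*It strictly lowers every client's cost if and only if $z<\bar z$.*

*Consequently, for $0<z\le x_l^{th}$, the profile $\boldsymbol y^z$ adds $q_lz$ to the training data and leaves $l-1$ free riders, the minimum over all acceptable equal-level profiles.*

*Proof.* See Appendix C. ∎

Only the converted client with the lowest ratio needs to be tested. It must accept its share of a price that exceeds $P(S,S)$, and this determines $l$. The point at which it stops accepting the rising price determines $x_l^{th}$. If $l$ does not exist, part (i) shows that no conversion is possible.

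### 4.3 Subgame Perfect Nash Equilibrium

Suppose $l$ exists, and fix $z\in(0,D]$. Under the *trigger strategy*, clients play $\boldsymbol y^z$ as long as it has been played in every earlier slot, and play $\boldsymbol x^*$ otherwise. Define

$$c_n=F_n(\boldsymbol y^z),\qquad d_n=\min_{w\in[0,D]}F_n(w,\boldsymbol y^z_{-n}),\qquad e_n=F_n(\boldsymbol x^*).$$

These are the one-slot costs of cooperating, of deviating optimally, and of being punished. The next theorem contains Theorem 5 of [3] and its converse.

**Theorem 3.** *We have $d_n<e_n$ for every $n$. The trigger strategy is an SPNE of Game 2 if and only if*

$$\delta_n\ge\delta_n^{th}(z):=\frac{c_n-d_n}{e_n-d_n}\quad\text{for every }n.\tag{6}$$

*Moreover, $\delta^{th}(z):=\max_n\delta_n^{th}(z)$ is less than $1$ if and only if $z<\bar z$.*

*Proof.* See Appendix D. ∎

With a common discount factor $\delta$, condition (6) becomes $\delta\ge\delta^{th}(z)$, the condition in [3]. Hence sufficiently patient clients sustain the minimum number of free riders at every level $z\in(0,D]$ below $\bar z$. At $z=\bar z$, client $l$ is indifferent between cooperation and punishment, so no discount factor below $1$ suffices.

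### 4.4 Optimal SPNE

The optimal SPNE of [3] maximizes the total $S+q_lz$ subject to $z\le x_l^{th}$ and $\delta\ge\delta^{th}(z)$. By Theorem 3, the positive feasible levels are exactly those that the trigger strategy enforces. By Theorem 2, each of them attains the minimum number of free riders. The largest one therefore maximizes the training data among the enforceable cooperative profiles, and (4) supplies the bound $x_l^{th}$ without root finding.

Patience is needed for a positive level to be feasible. At $\delta=0$ none is, because $\boldsymbol y^z$ violates (2) for client $l$.

## 5 Numerical Results

The following example can be checked by hand and is not used in the proofs. Take $N=4$, $G=1$, $D=2$, and $(r_1,r_2,r_3,r_4)=(0.5,\,1.32,\,1.5,\,2)$.

**The cooperative strategy.** Client $4$ is critical with $h_4=1$, so $\boldsymbol x^*=(0,0,0,1)$, $M=3$, and $S=1$. Since $r_1<B_1=2/3$ and $r_2>B_2=1$, we have $l=2$. Formula (4) gives $\bar z=(1.2^2-1)/2=0.22$. One free rider remains.

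**The role of the equal-level conditions.** Consider the profiles

$$(0.042,\ 0.084,\ 0.084,\ 1)\qquad\text{and}\qquad(0.042,\ 0.042,\ 0.042,\ 1.084).$$

The first uses unequal converted levels, and the second raises the level of the critical client. Both have total $1.21$, and $P(1,1.21)=2.31$. In both, client $1$ has share $0.2$ and no client has share above $0.4$.

Since $0.2\times2.31<r_1$ and $0.4\times2.31<r_2$, Lemma 1 shows that every client strictly gains. Neither profile has a free rider. The minimality claim of [3] must therefore be read under its standing restrictions, and neither can be dropped.

## 6 Conclusion

We have derived the cooperation theorem of Zhang, Ma, and Chen from one comparison between a client's ratio and its share of a common price. The comparison gives the stage equilibrium, the set of convertible free riders, and the maximum cooperative level, with no separate cooperation argument for the two equilibrium cases. Friedman's argument then gives enforcement. Since the share test also covers unequal shares, it may be useful for designing cooperative strategies under other fairness rules.

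## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Multiplying numerator and denominator by $\sqrt X+\sqrt Y$ gives

$$\frac1{\sqrt{GX}}-\frac1{\sqrt{GY}}=\frac{\sqrt Y-\sqrt X}{\sqrt{GXY}}=\frac{Y-X}{P(X,Y)}.\tag{7}$$

Hence, by (1),

$$F_n(\boldsymbol y)-F_n(\boldsymbol x)=\frac{E_n(Y-X)}{P(X,Y)}\,\bigl(\theta_nP(X,Y)-r_n\bigr),$$

and the first factor is positive. ∎

**Lemma 2.** Suppose client $n$ alone raises the total from $X>0$ to $Y$. Its share is $1$. Since $r_n=P(h_n,h_n)$, Lemma 1 shows that its cost falls if $Y\le h_n$ and rises if $X\ge h_n$. Its cost also falls when it raises the total from $0$.

With the other levels fixed, the cost is thus strictly decreasing in the total up to $h_n$ and strictly increasing afterwards. So $x_n$ is optimal exactly when client $n$ cannot move the total toward $h_n$, which is (2). ∎

## Appendix B: Proof of Theorem 1

*Existence.* Let $j\in\mathcal N$ be the least index with $h_j\ge(N-j)D$, noting that $N$ satisfies this inequality. If $j$ is not critical, then $h_{j-1}<(N-j+1)D<h_j$, so $m=j-1$ meets the requirement of Case II.

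In either case, the stated profile has total $S$, and $h_M\le S\le h_{M+1}$ by (3). Each client $n\le M$ plays $0$ and has $h_n\le S$. Each client $n>M$ has $h_n\ge S$ and plays $D$ unless $h_n=S$. Thus (2) holds.

*Uniqueness.* Let $\boldsymbol x\ne\boldsymbol y$ be NEs with $X\le Y$. Some $i$ has $x_i<y_i$. Then $y_i>0$ and $x_i<D$, so (2) gives $Y\le h_i\le X$, and hence $X=Y=h_i$. As the totals agree, some $j\ne i$ has $y_j<x_j$, and the same argument gives $h_j=X$. Therefore $r_i=r_j$. ∎

## Appendix C: Proof of Theorem 2

*(i)* Let $\boldsymbol y$ be acceptable and equal-level. It suffices to treat its lowest converted index $j$. Client $j$ computes more than at $\boldsymbol x^*$ and is no worse off, so $Y>S$. Only the $q_j$ clients $j,\dots,M$ can have raised their levels, each by at most $y_j$, so $\theta_j\ge1/q_j$. By Lemma 1,

$$r_j\ \ge\ \frac{P(S,Y)}{q_j}\ >\ \frac{P(S,S)}{q_j}=B_j.$$

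Hence $l$ exists and $l\le j$.

*(ii)* Writing $S+q_lz=Su^2$ with $u>0$ turns $\phi_l(z)=r_l$ into

$$u^2+u=2r_l/B_l.$$

The right side exceeds $2$, so the unique positive root exceeds $1$, and this gives (4). Since $\phi_l$ is strictly increasing, $\bar z\le D$ exactly when $r_l\le\phi_l(D)=O_l$. This is the case distinction in (5).

In passing from $\boldsymbol x^*$ to $\boldsymbol y^z$, clients $l,\dots,M$ have share $1/q_l$ and all others have share $0$. By Lemma 1, the others strictly gain, while the cost change of a converted client $n$ has the sign of $\phi_l(z)-r_n$. The smallest of these ratios is $r_l=\phi_l(\bar z)$. So no client loses exactly when $z\le\bar z$, and all strictly gain exactly when $z<\bar z$.

The final assertion follows from (i) and (ii). ∎

## Appendix D: Proof of Theorem 3

Since $x_l^*=0$, condition (2) gives $h_l\le S$, and so $r_l\le P(S,S)=q_lB_l<q_lr_l$. Thus $q_l\ge2$, and each client $n$ faces a converted client other than itself. The other clients' total is therefore larger than at $\boldsymbol x^*$, and in particular positive. It follows that the minimum defining $d_n$ is attained and that

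$$d_n\le F_n(x_n^*,\boldsymbol y^z_{-n})<e_n.$$

After any deviation, the other clients play $\boldsymbol x^*_{-n}$ forever, whatever client $n$ does. Playing $x_n^*$ in every slot is then optimal, at cost $e_n$ per slot.

Now consider a history with no deviation. If client $n$ first deviates $t\ge0$ slots later, it pays $c_n$ per slot until then, at least $d_n$ in that slot, and at least $e_n$ in every later slot. Its discounted cost exceeds that of permanent cooperation by at least

$$\delta_n^t\left[d_n-c_n+\frac{\delta_n}{1-\delta_n}(e_n-c_n)\right]=\frac{\delta_n^t\,(e_n-d_n)}{1-\delta_n}\,\bigl(\delta_n-\delta_n^{th}(z)\bigr).$$

This is nonnegative under (6), so the trigger strategy is an SPNE.

Conversely, if $\delta_n<\delta_n^{th}(z)$, then $d_n<c_n$, so a minimizer defining $d_n$ differs from $y_n^z$. Playing it at once and $x_n^*$ afterwards attains the displayed bound with $t=0$, and that bound is negative.

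Finally, $\delta_n^{th}(z)<1$ exactly when $c_n<e_n$. By Theorem 2(ii), this holds for all $n$ exactly when $z<\bar z$. ∎
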